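# Efficient Private Logistic Regression with Polylogarithmic Dependence on the Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies differentially private logistic regression under an arbitrary, possibly misspecified, distribution. Known polynomial-time methods have excess risk linear in the norm $B$ of the comparator. We give an improper $(\varepsilon,\delta)$-private estimator that runs in polynomial time and has expected excess risk $O\big(d\log^{12}(Bn/\delta)/(\varepsilon n)\big)$. For $B\ge\sqrt d$ and $\delta\le\varepsilon$, this is optimal up to the logarithmic factor, even among inefficient estimators. The estimator is assembled from polylogarithmically many draws from Exponential Weights posteriors with a wide Gaussian prior. Each draw is made private by tempering every example according to its leverage and by deleting examples with large residuals at random. The privacy costs of these deletions telescope, so their total does not depend on how many there are.

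## 1 Introduction

Logistic regression was among the first models to be trained under differential privacy (Chaudhuri and Monteleoni, 2008). The learner receives $n$ independent copies of a pair $(X,Y)$, with $X\in\mathbb R^d$, $\|X\|\le1$ and $Y\in\{\pm1\}$. It publishes a predictor $p$, which assigns a probability $p(x,y)$ to each label at each $x$. We measure its quality by the *excess risk*

$$
\mathcal E(p)=\mathbb E\big[-\log p(X,Y)\big]-\min_{\|\theta\|\le B}\mathbb E\big[-\log\sigma(Y\langle\theta,X\rangle)\big],
$$

where $\sigma(s)=(1+e^{-s})^{-1}$. Nothing else is assumed about the distribution.

Without privacy, the radius $B$ is cheap. Exponential Weights (EW) attains excess risk $O(d\log(Bn)/n)$ with an *improper* predictor, one that is not a single sigmoid (Kakade and Ng, 2005; Foster et al., 2018). Di Gennaro, Chakraborty and Zhivotovskiy (2026) showed that a Gaussian prior makes this predictor far cheaper to compute, and that it remains well behaved as the prior scale grows.

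With privacy, efficient methods treat the problem as Lipschitz convex optimization, and their bounds contain the term $B/\sqrt n$. They say nothing once $B\ge\sqrt n$, which can happen merely because the covariates are ill-conditioned. We therefore ask:

> ***Q1.** Can a private polynomial-time estimator depend only polylogarithmically on $B$?*

A natural approach is to precondition the data privately. However, releasing an accurate covariance matrix takes about $d^{3/2}$ examples (Dwork et al., 2014), whereas about $d$ examples suffice for non-private learning. Hence the second question:

> ***Q2.** Can such an estimator keep both the linear dependence on $d$ and the fast rate $1/n$ under misspecification?*

We answer both questions affirmatively. They are private versions of the question of McMahan and Streeter (2012), which Foster et al. (2018) resolved without privacy.

### 1.1 Summary of key contributions

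- We construct an $(\varepsilon,\delta)$-private estimator with expected excess risk $\tilde O(d/(\varepsilon n))$ and running time $\tilde O(n^4d^2)$ (Theorem 3). Both depend on $B$ only through powers of $\log B$. A lower bound matches the rate up to logarithms (Proposition 4).
- We give a private sampler for Gaussian-prior EW with quadratic losses (Theorem 1 and Proposition 2). It accepts arbitrary data, may delete any number of outliers, and never releases a covariance matrix.

### 1.2 Related Work

Output, objective and gradient perturbation (Chaudhuri et al., 2011; Bassily et al., 2019; Arora et al., 2022) all return one parameter vector. Even without privacy, estimators confined to the comparator class cannot combine the rate $1/n$ with a polynomial dependence on $B$ (Hazan et al., 2014). One can obtain a logarithmic dependence on $B$ by running the exponential mechanism (McSherry and Talwar, 2007) over a net of smoothed sigmoids. This takes exponential time, and its standard analysis gives a slow rate. To our knowledge, the rate of Theorem 3 had not been proved for any private estimator.

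| Estimator | Excess risk | Private | Polynomial time |
|---|---|---|---|
| Noisy gradient descent (Bassily et al., 2019) | $\frac{B}{\sqrt n}+\frac{B\sqrt d}{\varepsilon n}$ | yes | yes |
| Generalized linear models (Arora et al., 2022) | $\frac{B}{\sqrt n}+\min\big\{\frac{B}{\sqrt{\varepsilon n}},\frac{B\sqrt d}{\varepsilon n}\big\}$ | yes | yes |
| Exponential mechanism over a net | $\sqrt{d/n}+\frac{d}{\varepsilon n}$ | yes | no |
| Averaged EW (Di Gennaro et al., 2026) | $d/n$ | no | in $n$, $d$ and $B$ |
| Theorem 3 | $\frac{d}{\varepsilon n}$ | yes | in $n$, $d$ and $\log B$ |

*Table 1: Excess risk bounds, up to powers of $\log(Bn/\delta)$.*

**Private least squares.** The closest predecessor of our sampler is the estimator of Brown et al. (2024), which builds on Brown, Hopkins and Smith (2023). It filters by leverage, greedily removes large residuals, and adds Gaussian noise shaped by the inverse covariance. We keep this outline. Their accuracy guarantee requires small leverages and residuals, and their algorithm aborts on data far from that condition. The regression problems in our construction need not be close to it, so we need a different privacy argument.

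**Separable data.** Private linear programming achieves a polylogarithmic dependence on the inverse margin (Kaplan et al., 2025; Ene et al., 2025). Those results assume a feasible system and count violated constraints. They do not cover noisy labels or probability estimates.

**Borrowed tools.** Our tempering exponents are a truncated form of Lewis weights, and the contraction argument defining them is due to Cohen and Peng (2015). Privacy bounds for greedy selection that do not grow with the number of steps go back to Gupta et al. (2010). Revealing the fate of every other example in the analysis follows joint differential privacy (Kearns et al., 2014). The outer loop combines local case-control sampling (Fithian and Hastie, 2014), boosting by least squares (Friedman et al., 2000), outlier removal (Blum et al., 1998), and an offset bound in the spirit of Liang et al. (2015).

## 2 Preliminaries

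Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(U)\le e^\varepsilon Q(U)+\delta$ and $Q(U)\le e^\varepsilon P(U)+\delta$ for every event $U$. An algorithm is *$(\varepsilon,\delta)$-private* if its output laws are $(\varepsilon,\delta)$-close on any two samples that differ in one example. Throughout, $B\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$.

We use amplification by subsampling (Balle et al., 2018): running a $(1,\delta)$-private algorithm on a uniformly random subset containing a fraction $\gamma$ of the sample is $(\log(1+\gamma(e-1)),\gamma\delta)$-private. It therefore suffices to construct the estimator for $\varepsilon=1$.

**Notation.** We write $\|z\|_H^2=z^\top Hz$ and use $\preceq$ for the positive semidefinite order. The notation $\tilde O$ hides powers of $\log(Bn/\delta)$. Running time counts arithmetic operations, exponentials, logarithms, and uniform or Gaussian draws. We fix

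$$
\rho=10^{-3},\qquad K=2\cdot10^6,\qquad h=\frac{\rho}{6K},\qquad \beta=(Bn)^3,
$$

$$
L=\lceil C_0\log(Bn/\delta)\rceil,\qquad \eta=\frac{c_0}{L^6},\qquad T=\lceil L/h\rceil,\qquad D=\frac{d+1}{\eta}.
$$

The absolute constant $c_0$ is chosen small enough, and then $C_0$ large enough. In particular, $4\beta^2\le\eta e^L$. The letter $C$ denotes absolute constants that do not depend on $c_0$ or $C_0$. We assume $n\ge D$, since Theorem 3 is otherwise trivial.

### 2.1 Exponential Weights and one-point tilts

EW with prior $\mathcal N(0,B^2I)$ reweights the prior by the exponential of minus the cumulative loss. Di Gennaro et al. (2026) prove that tilting this posterior by the $w$-th power of one logistic likelihood moves it by at most $w^2B^2$ in Rényi divergence of order two. They use this to warm-start a sampler.

A bound of this kind is also a privacy statement, as in work on posterior sampling (Minami et al., 2016; Gopi et al., 2022). Used directly, it forces $w\lesssim1/B$ for every example, which brings back a polynomial dependence on $B$. We instead measure each example in the covariance of the posterior and give it its own exponent $w_j$. At most $D$ examples then need any tempering, and the prior scale enters only through $L$. We carry this out for quadratic losses and then reduce logistic regression to that case.

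## 3 Private sampling from the Gaussian-prior posterior

The sampler receives pairs $(a_j,b_j)\in\mathbb R^{d+1}\times\mathbb R$, indexed by a set $A$ with $|A|\le n$, such that $\|a_j\|\le2$ and $|b_j|\le2$. Put $v_j=\beta a_j$. It has three ingredients.

**1) Tempering.** Let $W(q)=\min\{1,(\eta/q)^{1-1/L}\}$, with $W(0)=1$. For multiplicities $u\in[0,1]^A$, let $H=H(u)$ be the unique positive definite solution (Lemma 5) of

$$
H=I+\sum_ju_jw_jv_jv_j^\top,\qquad w_j=W(q_j),\qquad q_j=v_j^\top H^{-1}v_j. \tag{1}
$$

Define the mean, residuals and leverages by

$$
\mu=H^{-1}\sum_ju_jw_jb_jv_j,\qquad r_j=\sqrt{w_j}\,(b_j-\langle v_j,\mu\rangle),\qquad \tau_j=w_jq_j .
$$

After multiplication by $\beta$, the law $\mathcal N(\mu,H^{-1})$ is the EW posterior for the prior $\mathcal N(0,\beta^2I)$ and the losses $\frac12u_jw_j(b_j-\langle a_j,\cdot\rangle)^2$. We identify a set $S\subseteq A$ with its indicator vector.

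**2) Deletion.** For $j\in S$, let $S^{j,k}$ be the indicator of $S$ with entry $j$ replaced by $k/n$. The *score* of $j$ is

$$
s_j(S)=\frac1n\sum_{k=1}^n|r_j(S^{j,k})|.
$$

Add an option $0$, meaning "stop", with score $s_0(S)=K$. Starting from $S=A$, draw an option from $S\cup\{0\}$ with probability proportional to $s_j(S)^L$. If it is not $0$, delete it from $S$ and repeat.

**3) Release.** For the final set $S$, draw $\zeta\sim\mathcal N(\mu(S),H(S)^{-1})$. Publish the point $\Delta$ nearest to $\beta\zeta$ in the grid

$$
\tfrac1{\beta(d+1)}\mathbb Z^{d+1}\cap[-\beta^2,\beta^2]^{d+1}.
$$

Also *flag* each $j\in S$ for which $\tau_j(S)/\eta+g_j\ge1/2$, where the $g_j\sim\mathcal N(0,1/(32L))$ are independent. Deletions and flags are not published.

**Theorem 1.** *Suppose the sampler is called $2T$ times. In each call, an example's pair $(a_j,b_j)$ is determined by that example and the vectors published so far. So is its participation, except that a deleted or flagged example never participates again. Then $(\Delta_1,\dots,\Delta_{2T})$ is $(1,\delta/2)$-private.*

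*Sketch of proof.* We compare the entire runs with and without an example $i$. There is a potential $\Phi$ for which the marginal value $\Phi(S)-\Phi(S\setminus i)$ lies in $[0,3L\eta]$. The squared relative effect of $i$ on the score of $j$ is controlled by the increase of this marginal value when $j$ is deleted. These increases telescope. The full proof is in Appendix B.1. ∎

In the next statement, $J$ is the flagged set, $S^+=S\setminus J$, $w_j=w_j(S)$, $z_j=\langle a_j,\Delta\rangle$ and $E=\|\mu(S)\|_{H(S)}^2$.

**Proposition 2.** *Fix an input and a vector $\vartheta$ with $\|\vartheta\|\le Bn$. There is a random variable $\nu$ with $\mathbb E\nu=0$ and $\mathbb E\nu^2\le4B^2n^3$ such that, with probability at least $1-3n^2e^{-L}$:*

1. *$|J|\le4D$, $w_j=1$ on $S^+$, and $\sqrt{w_j}\,|b_j-z_j|\le5K$ on $S$;*
2. *$|A\setminus S|\le hE/8+4D$;*
3. *$\sum_{j\in S^+}b_jz_j\ge E/2-CD$ and $\sum_{j\in S^+}z_j^2\le3E+6D$;*
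4. *$\sum_{j\in S}w_j(b_j-z_j)\langle a_j,\vartheta\rangle\le\nu+1$.*

*Sketch of proof.* Each deletion lowers the least-squares objective by at least $K^2/25$, so many deletions force $E$ to be large. The last two items follow from the normal equations. See Appendix B.2. ∎

## 4 Risk bounds and computational complexity

Split the sample into $n_{\rm b}=\lceil C_1L^3\rceil$ disjoint batches of size $N=\lfloor n/n_{\rm b}\rfloor$, where $C_1$ is the constant in Lemma 11. Start from $p\equiv1/2$. Each batch updates the current predictor $p$, whose values lie in $[1/n,1-1/n]$, in three steps.

**1) Filtering.** Keep each example $(x_i,y_i)$ independently with probability $\omega_i=1-p(x_i,y_i)$. Define

$$
f(x)=\log\frac{p(x,1)}{p(x,-1)},\qquad \bar x=\Big(x,\frac{f(x)}{\log n}\Big),\qquad a_i=y_i\bar x_i .
$$

Let $\chi(x)$ be the label that is less likely under $p(x,\cdot)$, with ties resolved as $+1$. Call an example *unexpected* if $y_i=\chi(x_i)$ and *expected* otherwise. For $M=(M_1,M_2)\in\mathbb R^2$, put

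$$
\Gamma_i(M)=M_1+M_2+
\begin{cases}
-11\|M\|^2, & i\text{ expected},\\
-\tfrac12M_1^2+M_1M_2+\tfrac12M_2^2, & i\text{ unexpected}.
\end{cases}
$$

**2) Fitting.** Maintain two public functions $F_1,F_2$ of $x$, initially zero, and write $M^{(i)}=y_i(F_1(x_i),F_2(x_i))$. A point $x$ is *frozen* if $\max\{|F_1(x)|,|F_2(x)|\}>\rho$. For $t=1,\dots,2T$, let $k=1$ if $t\le T$ and $k=2$ otherwise, and do the following.

- Call the sampler on the kept examples that are neither frozen nor previously deleted or flagged, with $b_i=\partial_k\Gamma_i(M^{(i)})$. Obtain $\Delta_t$.
- At every unfrozen $x$, add to $F_k(x)$ the number $h\langle\bar x,\Delta_t\rangle$ clipped to $[-\rho,\rho]$.

Thus $|F_1|,|F_2|\le2\rho$ at all times, and frozen points stay frozen.

**3) Updating.** Set

$$
G=F_1+F_2+6\chi\cdot(F_1^2+F_2^2),\qquad p_G(x,y)=p(x,y)\big[1+(1-p(x,y))\,yG(x)\big].
$$

The two values $p_G(x,\pm1)$ are positive and sum to one. The next predictor is $(1-2/n)p_G+1/n$.

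Let $\hat p$ be the predictor after the last batch. It is described by $O(L^4)$ published vectors and can be evaluated in time $O(dL^4)$. For a general $\varepsilon$, we run this procedure on $\lfloor\varepsilon n/2\rfloor$ randomly chosen examples, with that number in place of $n$.

**Theorem 3.** *The estimator $\hat p$ is $(\varepsilon,\delta)$-private and can be implemented in time $\tilde O(n^4d^2)$. For every distribution with $\|X\|\le1$,*

$$
\mathbb E\,\mathcal E(\hat p)=O\left(\frac{d\,\log^{12}(Bn/\delta)}{\varepsilon n}\right).
$$

*Sketch of proof.* The fitting step is an ascent method for $\sum_i\Gamma_i$, and this sum bounds from below an empirical estimate of the improvement in log-loss. By Proposition 2, its progress pays for the deleted examples. Each call also returns a residual vector that is orthogonal to every linear function, up to centered noise and a negligible error. We average these vectors with weights that first rise and then fall geometrically. The average is a dual certificate, showing that the excess risk is at most $O(L^2)$ times the progress, plus $\tilde O(d/N)$. Each batch therefore contracts the excess risk. See Appendix C. ∎

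**Remark.** The convex term $+\frac12M_2^2$ is what handles misspecification. On confidently misclassified examples the logistic loss is almost linear, so a small gradient need not imply a small excess risk. The second half of the fitting step amplifies movement in such flat directions. The term $6\chi\cdot(F_1^2+F_2^2)$ then improves the loss by making the predictor less confident there.

**Proposition 4.** *Let $B\ge\sqrt d$ and $\delta\le\varepsilon$. For every $(\varepsilon,\delta)$-private estimator there is a distribution with $\|X\|\le1$ such that*

$$
\mathbb E\,\mathcal E(\hat p)\ge\frac15\min\Big\{1,\frac d{8\varepsilon n}\Big\}.
$$

*Sketch of proof.* We use the standard private form of Assouad's argument. Each coordinate vector appears fewer than $1/\varepsilon$ times on average, which is too few to reveal its label. See Appendix C.4. ∎

## 5 Conclusions

Private logistic regression admits the rate $\tilde O(d/(\varepsilon n))$ in polynomial time, with a polylogarithmic dependence on the comparator norm and no modeling assumptions. The constants and the logarithmic exponent are large, and we make no claim of practicality. It remains open to (i) reduce the dependence to a single factor $\log B$, (ii) obtain the same rate under pure privacy, and (iii) prove a high-probability version.

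# Appendix

We use the following inequality twice:

$$
e^{t-2t^2}\le1+t-t^2\qquad(|t|\le1/10). \tag{2}
$$

It follows from $\log(1+s)\ge s-\frac23s^2$ for $|s|\le1/4$, applied with $s=t-t^2$.

## A Stability of the tempered posterior

**Lemma 5.** *Equation (1) has a unique positive definite solution. If $u'\le u$ coordinatewise, then $H(u')\preceq H(u)$. Moreover, $\tau_j\le e\eta$ for all $j$, and*

$$
\operatorname{tr}H^{-1}+\sum_ju_j\tau_j=d+1. \tag{3}
$$

*Proof.* Let $\mathsf T_u(H)=I+\sum_ju_jW(v_j^\top H^{-1}v_j)v_jv_j^\top$. The function $W$ is nonincreasing, and $W(q/c)\le c^{1-1/L}W(q)$ for $c\ge1$. Hence, for $c\ge1$,

$$
H\preceq cH'\quad\Longrightarrow\quad\mathsf T_u(H)\preceq c^{1-1/L}\,\mathsf T_u(H'). \tag{4}
$$

So $\mathsf T_u$ is a contraction for the complete metric $\log\min\{c\ge1:c^{-1}H'\preceq H\preceq cH'\}$, and it has a unique fixed point.

For $u'\le u$, take the least $c\ge1$ with $H(u')\preceq cH(u)$. Then $H(u')\preceq\mathsf T_u(H(u'))\preceq c^{1-1/L}H(u)$, which forces $c=1$.

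Since $H\succeq I$, we have $q_j\le4\beta^2\le\eta e^L$. Therefore $\tau_j=\min\{q_j,\eta(q_j/\eta)^{1/L}\}\le e\eta$. Multiplying (1) by $H^{-1}$ and taking traces gives (3). ∎

Put $R(u)=\max_{j:u_j>0}|r_j(u)|$, with $R(0)=0$, and $V(q)=\int_0^qW(s)\,ds$. For $q\le\eta e^L$ we have $0\le V(q)\le\eta+(e-1)L\eta\le3L\eta$.

**Lemma 6.** *Let $u'$ be obtained from $u$ by lowering coordinate $i$, and use primes for quantities computed at $u'$. Put $\kappa=6L\eta$, $R=R(u)$ and $\xi_j=V(q_j')-V(q_j)$. Then:*

1. *$H'\preceq H\preceq(1+\kappa)H'$ and $\operatorname{tr}(H^{-1}(H-H'))\le4eL\eta$;*
2. *$0\le\tau_j'-\tau_j\le e\eta\kappa$ for all $j$, and $\sum_{j\ne i}u_j(\tau_j'-\tau_j)\le e\eta$;*
3. *$\|\mu-\mu'\|_H^2\le8L\kappa R^2$;*
4. *$0\le\xi_j\le e\eta\kappa$, and $|r_j'-r_j|\le6R\sqrt{L\xi_j}\le25L\eta R$ whenever $u_j>0$.*

*Proof.* Take the least $c\ge1$ with $H\preceq cH'$. Since $w_iv_iv_i^\top\preceq\tau_iH$, inequality (4) gives

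$$
H\preceq\mathsf T_{u'}(H)+e\eta H\preceq c^{1-1/L}H'+e\eta H .
$$

Thus $c\le(1-e\eta)^{-L}\le1+\kappa$, and $q_j\le q_j'\le(1+\kappa)q_j$. The function $qW(q)$ is nondecreasing and $W$ is nonincreasing. Hence both $\tau_j'-\tau_j$ and $\xi_j$ lie between $0$ and $w_j(q_j'-q_j)\le e\eta\kappa$. Subtracting the two instances of (3) gives the remaining claim in item 2.

Define $\gamma_j=u_j-u_j'w_j'/w_j\in[0,u_j]$, so that $H-H'=\sum_j\gamma_jw_jv_jv_j^\top$. If $w_j'<w_j$, then $q_j'>\eta$, so $\tau_j'=\eta(w_j')^{-1/(L-1)}$, while $\tau_j\le\eta w_j^{-1/(L-1)}$. Therefore

$$
\tau_j'-\tau_j\ge\frac\eta L\log\frac{w_j}{w_j'}\ge\frac\eta L\Big(1-\frac{w_j'}{w_j}\Big).
$$

Item 2 now gives $\sum_j\gamma_j\le1+eL\le4L$. The trace in item 1 equals $\sum_j\gamma_j\tau_j$, so item 1 follows.

The definitions of the two means give $H'(\mu-\mu')=\sum_j\gamma_j\sqrt{w_j}\,r_jv_j$. By Cauchy–Schwarz, for every vector $z$,

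$$
\langle z,\mu-\mu'\rangle^2\le4LR^2\,z^\top H'^{-1}(H-H')H'^{-1}z\le8LR^2\,z^\top(H'^{-1}-H^{-1})z. \tag{5}
$$

The second step uses simultaneous diagonalization and $s-1\le2(1-1/s)$ on $[1,2]$. Since $H'^{-1}-H^{-1}\preceq\kappa H^{-1}$, item 3 follows.

Finally,

$$
r_j'-r_j=\sqrt{w_j'}\,\langle v_j,\mu-\mu'\rangle-\Big(1-\sqrt{w_j'/w_j}\Big)r_j,\qquad \xi_j\ge w_j'(q_j'-q_j).
$$

By (5), the first term has absolute value at most $R\sqrt{8L\xi_j}$. The second vanishes unless $w_j'<w_j$. In that case $\tau_j'\ge\max\{\eta,\tau_j\}$, so

$$
1-\sqrt{w_j'/w_j}\le1-q_j/q_j'\le\min\{\kappa,\xi_j/\eta\}\le\sqrt{6L\xi_j}.
$$

This proves item 4. ∎

Applying item 4 to the pairs $(S,S^{j,k})$ shows that

$$
\big|s_j(S)-|r_j(S)|\big|\le R(S)/20,\qquad R(S^{j,k})\le1.05\,R(S). \tag{6}
$$

**Lemma 7 (Telescoping).** *Fix $i$. For sets $S\ni i$ and $j\in S\setminus i$ there are numbers $\bar\xi_j(S)\in[0,e\eta\kappa]$ such that*

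$$
|s_j(S)-s_j(S\setminus i)|\le7R(S)\sqrt{L\bar\xi_j(S)} .
$$

*Along every sequence $S_{l+1}=S_l\setminus j_l$ of sets containing $i$, we have $\sum_l\bar\xi_{j_l}(S_l)\le6L\eta$.*

*Proof.* Define

$$
\bar V_j(S)=\frac1n\sum_{k=1}^nV(q_j(S^{j,k})),\qquad \bar\xi_j(S)=\bar V_j(S\setminus i)-\bar V_j(S).
$$

The first claim follows from Lemma 6 for the pairs $(S^{j,k},(S\setminus i)^{j,k})$, together with (6) and Jensen's inequality.

For the second claim, let

$$
\Phi(u)=\min_{H\succ0}\Big\{\log\det H+\operatorname{tr}H^{-1}+\sum_ju_jV(v_j^\top H^{-1}v_j)\Big\}.
$$

The objective is continuously differentiable and tends to infinity when an eigenvalue of $H$ tends to $0$ or $\infty$. Its gradient with respect to $H^{-1}$ is $\mathsf T_u(H)-H$, so its minimizer is $H(u)$. If $u'$ lowers coordinate $j$ of $u$ by $s$, then evaluating each objective at the other minimizer gives

$$
sV(q_j(u))\le\Phi(u)-\Phi(u')\le sV(q_j(u')). \tag{7}
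$$

Summing over $n$ steps of size $1/n$ yields

$$
\bar V_j(S)\le\Phi(S)-\Phi(S\setminus j)\le\bar V_j(S)+3L\eta/n .
$$

Write $\phi(S)=\Phi(S)-\Phi(S\setminus i)$, which lies in $[0,3L\eta]$ by (7). Then

$$
\begin{aligned}
\bar\xi_j(S)&\le\Phi(S\setminus i)-\Phi(S\setminus\{i,j\})-\Phi(S)+\Phi(S\setminus j)+3L\eta/n\\
&=\phi(S\setminus j)-\phi(S)+3L\eta/n .
\end{aligned}
$$

There are at most $n$ deletions, so the sum is at most $6L\eta$. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 1

**Lemma 8.**

*(a) Let $\pi,\pi'$ be positive probability vectors with $\pi_j\propto\pi_j'e^{\ell_j}$ and $L|\ell_j|\le1/10$. Then*

$$
\sum_j\pi_j(\pi_j/\pi_j')^Le^{-2L^2\ell_j^2}\le1.
$$

*(b) Let $P=\mathcal N(\mu,H^{-1})$ and $Q=\mathcal N(\mu',H'^{-1})$. Suppose the eigenvalues $1+e_k$ of $H'^{-1}H$ satisfy $(L+1)|e_k|\le1/2$. Then*

$$
\log\mathbb E_P(dP/dQ)^L\le CL^2\Big(\|\mu-\mu'\|_{H'}^2+\sum_ke_k^2\Big).
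$$

*Proof.* (a) We have $\pi_j/\pi_j'=e^{\ell_j}\,\mathbb E_\pi e^{-\ell}$ and $\mathbb E_\pi e^{-\ell}\le\exp(-\mathbb E_\pi\ell+\mathbb E_\pi\ell^2)$. By (2),

$$
\mathbb E_\pi e^{L\ell-2L^2\ell^2}\le\exp(L\mathbb E_\pi\ell-L^2\mathbb E_\pi\ell^2).
$$

The sum in question is therefore at most $\exp((L-L^2)\mathbb E_\pi\ell^2)\le1$.

(b) After an affine change of variables, both laws are products. For $P=\mathcal N(m,1/(1+s))$ and $Q=\mathcal N(0,1)$, Gaussian integration gives

$$
\log\mathbb E_P\Big(\frac{dP}{dQ}\Big)^L=\frac12\log\frac{(1+s)^{L+1}}{1+(L+1)s}+\frac{L(L+1)(1+s)m^2}{2(1+(L+1)s)}\le CL^2(s^2+m^2).
$$

Sum over the coordinates. ∎

*Proof of Theorem 1.* Fix an example $i$. We show that the output laws with and without $i$ are $(1/2,\delta/6)$-close. Applying this twice handles the replacement of one example, since $(1+e^{1/2})\delta/6\le\delta/2$.

**Two runs on one space.** We define laws $P$ and $Q$ on transcripts. A transcript records all selections, all draws $\zeta$, the noisy leverages of the examples other than $i$, and the status of $i$. Whenever $i$ is absent, both laws follow the algorithm. When $i$ belongs to the current set $S$, they proceed as follows.

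- At a selection step, both delete $i$ with probability $s_i(S)^L/\sum_{j\in S\cup\{0\}}s_j(S)^L$. Otherwise they choose from $O=(S\setminus i)\cup\{0\}$. The law $P$ uses weights $s_j(S)^L$, and $Q$ uses weights $s_j(S\setminus i)^L$.
- At a release step, $P$ generates $\zeta$ and the other examples' noisy leverages from $S$, while $Q$ generates them from $S\setminus i$. Both generate the flag of $i$ from $\tau_i(S)$.

The law $P$ is the algorithm with $i$. Under $Q$, the status of $i$ never affects the other choices, so the published vectors have the law of the algorithm without $i$.

**Removing unlikely choices.** At a selection step with $i\in S$, put $\bar R=\max\{K,R(S)\}$ and $s^*=\max_{j\in O}s_j(S)$. Modify both laws in the same way.

If $s^*<\bar R/4$, delete $i$ with certainty. In this case (6) gives $s_i(S)\ge0.95\bar R$, so the step changes by at most $(n+1)e^{-L}$ in total variation.

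Otherwise, condition the choice from $O$ on the set $O^*=\{j\in O:s_j(S)\ge s^*/4\}$. With the convention $\bar\xi_0=0$, Lemma 7 gives

$$
|s_j(S)-s_j(S\setminus i)|\le28s^*\sqrt{L\bar\xi_j(S)}\le s^*/100. \tag{8}
$$

Under either law, each option outside $O^*$ has probability at most $(0.26/0.99)^L\le e^{-L}$.

Thus the modified laws $\bar P,\bar Q$ are within total variation $2T(n+1)^2e^{-L}$ of $P,Q$, respectively. Under both modified laws, a call can stop with $i\in S$ only if $K\ge s^*/4\ge R(S)/16$.

**Selection costs.** For $j\in O^*$, let $\ell_j=L\log(s_j(S)/s_j(S\setminus i))$. By (8),

$$
\ell_j^2\le CL^3\bar\xi_j(S),\qquad L|\ell_j|\le CL^3\eta\le1/10.
$$

Charge $2L^2\ell_j^2$ when option $j$ is chosen. By Lemma 7, these charges total at most $CL^6\eta$ in each call, on every transcript. The deletion of $i$ and its flag have the same conditional probabilities under both laws and are charged nothing.

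**Release costs.** At a release with $i\in S$ we have $R(S)\le16K$. By Lemma 6, the squared mean shift is at most $CL^2\eta$ in either of the two norms, and $\sum_k|e_k|\le CL\eta$. The vectors $(\tau_j/\eta)_{j\in S\setminus i}$ differ by at most $CL\eta$ in squared Euclidean norm, and their noise has variance $1/(32L)$. Lemma 8(b) therefore bounds the logarithm of the $L$-th moment of the likelihood ratio of this step by $CL^4\eta$, in both directions. Charge this amount.

**Conclusion.** By Lemma 8, the $L$-th power of the running likelihood ratio, multiplied by the exponential of minus the accumulated charge, is a supermartingale under $\bar P$. The total charge is at most $CTL^6\eta\le L/4$ when $c_0$ is small. Hence

$$
\mathbb E_{\bar P}(d\bar P/d\bar Q)^L\le e^{L/4},\qquad \bar P\big(d\bar P/d\bar Q>e^{1/2}\big)\le e^{-L/4}.
$$

The same holds with $\bar P$ and $\bar Q$ exchanged. So $P$ and $Q$ are $(1/2,\delta')$-close, with

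$$
\delta'=e^{-L/4}+6T(n+1)^2e^{-L}\le\delta/6. \qquad ∎
$$

### B.2 Proof of Proposition 2

Write $\zeta=\mu+H^{-1/2}g$, with $g$ standard Gaussian. Consider the event on which:

- every selected option has score at least $\frac14\max\{K,R(S)\}$, for the set $S$ current at that step;
- $|g_j|\le1/4$ and $\sqrt{w_j}\,|\langle v_j,H^{-1/2}g\rangle|\le1$ for every $j$ in the final set;
- $\|g\|^2\le D$.

By (6), the first condition fails with probability at most $(n+1)^2e^{-L}$. The variable $\sqrt{w_j}\langle v_j,H^{-1/2}g\rangle$ has variance $\tau_j\le e\eta$. Gaussian tail bounds show that the other conditions fail with total probability at most $(4n+1)e^{-L}$. The sum is at most $3n^2e^{-L}$. We work on this event.

The least-squares optimum is

$$
\mathrm{LS}(S)=\min_z\Big\{\|z\|^2+\sum_{j\in S}w_j(S)(b_j-\langle v_j,z\rangle)^2\Big\}=\sum_{j\in S}w_j(S)b_j^2-\|\mu(S)\|_{H(S)}^2 .
$$

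It is nonnegative, so $\|\mu\|^2\le E\le4n$ and $\|\zeta\|\le3\sqrt n$. The rounding error therefore has norm at most $1/(2\beta)$, and

$$
|z_j-\langle v_j,\zeta\rangle|\le1/\beta. \tag{9}
$$

**Item 1.** Flagged examples have $\tau_j\ge\eta/4$, so (3) gives $|J|\le4D$. Unflagged examples have $\tau_j<\eta$, hence $w_j=1$. When the process stops, $R(S)\le4K$. Noise and rounding add at most $2$ to each weighted residual.

**Item 2.** By (6), each deleted example has $|r_j|\ge K/5$ at the time of its deletion. The remaining weights can only decrease, by Lemma 5. Evaluating the new objective at the old minimizer shows that $\mathrm{LS}$ falls by at least $K^2/25$. With $k=|A\setminus S|$, we obtain

$$
\frac{kK^2}{25}\le\mathrm{LS}(A)-\mathrm{LS}(S)\le\sum_{j\in A}b_j^2-\sum_{j\in S^+}b_j^2+E\le4(k+|J|)+E.
$$

Our constants satisfy $h(K^2/25-4)\ge8$, so $k\le hE/8+|J|$.

**Item 3.** We have

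$$
\sum_{j\in S}w_jb_j\langle v_j,\zeta\rangle=E+\langle H^{1/2}\mu,g\rangle\ge E/2-D/2.
$$

Rounding changes this sum by at most $1$. By item 1, each flagged example has $|w_jb_jz_j|\le12K$. This proves the first bound. The second follows from $\sum_{j\in S^+}v_jv_j^\top\preceq H$ and (9), which give $\sum_{j\in S^+}z_j^2\le3(E+\|g\|^2+n/\beta^2)$.

**Item 4.** Let $m_j=\langle a_j,\vartheta\rangle$. On the whole probability space, define

$$
\nu=-\sum_{j\in S}w_jm_j\langle v_j,H^{-1/2}g\rangle .
$$

Given $S$, this is centered, with variance at most $\sum_jw_jm_j^2\le4B^2n^3$. The normal equations read $\sum_{j\in S}w_j(b_j-\langle v_j,\mu\rangle)a_j=\mu/\beta$. Together with (9), they bound the sum in item 4 by $\nu+(2\sqrt n+2n)Bn/\beta\le\nu+1$. ∎

## C Proofs of Section 4

In Sections C.1 and C.2 we fix one batch and condition on the current predictor $p$. Sums over $i$ run over the kept examples. Let $\theta^*$ be an optimal comparator, and define

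$$
\vartheta=(\theta^*,-\log n),\qquad m_i=\langle a_i,\vartheta\rangle=y_i\big(\langle\theta^*,x_i\rangle-f(x_i)\big).
$$

A subscript $t$ refers to the $t$-th call. Let $\Omega$ be the event that the conclusions of Proposition 2 hold in all $2T$ calls, so that $\mathbb P(\Omega^c)\le6Tn^2e^{-L}\le(Bn)^{-4}$. Write

$$
\mathsf E=h\sum_{t=1}^{2T}E_t,\qquad Z_i=y_iG(x_i),\qquad \mathsf G=\sum_i(Z_i-2Z_i^2).
$$

### C.1 Progress made on one batch

**Lemma 9.** *On $\Omega$, we have $\mathsf G\ge\mathsf E/8-CTD$. Moreover,*

$$
\mathbb E\,\mathsf G\le N\,\mathbb E\big[\mathcal E(p)-\mathcal E(p_G)\big]+TD.
$$

*Proof.* Let $M$ be the final value of $M^{(i)}$. Then $Z_i=M_1+M_2\pm6\|M\|^2$, with the plus sign exactly for unexpected examples. Since $\|M\|\le3\rho$, we have $|Z_i|\le1.5\|M\|$. In both cases this gives $Z_i-2Z_i^2\ge\Gamma_i(M)$.

If $i\in S_t^+$, then $h|z_{t,i}|\le6Kh=\rho$, so no clipping occurs. The moving coordinate of $M^{(i)}$ increases by $hz_{t,i}$, and $\Gamma_i$ increases by at least $hb_{t,i}z_{t,i}-11h^2z_{t,i}^2$. A frozen example does not change. From the call in which an example is deleted or flagged onward, its value falls by at most $1$ in total, because $|\Gamma_i|\le1/2$ throughout. Proposition 2 now gives

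$$
\mathsf G\ge\sum_{t=1}^{2T}\Big(\frac{hE_t}2-33h^2E_t-\frac{hE_t}8-CD\Big)\ge\frac{\mathsf E}8-CTD .
$$

For the second claim, note that $G$ is determined by $p$ and the vectors $\Delta_t$. It therefore belongs to a fixed finite class $\mathcal G$ with $\log|\mathcal G|\le2TL(d+1)\le TD$. Fix a member of this class, and put $Z=YG(X)$ and $\omega=1-p(X,Y)$. Then

$$
\mathcal E(p)-\mathcal E(p_G)=\mathbb E\log(1+\omega Z)\ge\mathbb E\,\omega(Z-Z^2).
$$

By independence and (2), for this fixed function,

$$
\mathbb Ee^{\mathsf G}=\Big(\mathbb E\big[1-\omega+\omega e^{Z-2Z^2}\big]\Big)^N\le\exp\big(N[\mathcal E(p)-\mathcal E(p_G)]\big).
$$

Summing over $\mathcal G$ and applying Jensen's inequality bounds the expected maximum of $\mathsf G-N[\mathcal E(p)-\mathcal E(p_G)]$ by $\log|\mathcal G|$. ∎

### C.2 The dual certificate

Define

$$
\psi_i=\frac1{\omega_i}\log\frac{\sigma(y_i\langle\theta^*,x_i\rangle)}{p(x_i,y_i)}=-\frac1{\omega_i}\log\big(1-\omega_i+\omega_ie^{-m_i}\big).
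$$

An example is kept with probability $\omega_i$, so $\mathbb E\sum_i\psi_i=N\mathcal E(p)$.

Jensen's inequality gives $\psi_i\le m_i$. Also $\psi_i\le-\log(1-\omega_i)/\omega_i\le2\log n$. Hence

$$
\psi_i\le\lambda m_i+2(1-\lambda)\log n\qquad(0\le\lambda\le1). \tag{10}
$$

For expected examples we have $\omega_i\le1/2$, and a second bound holds:

$$
\psi_i\le\lambda m_i+\frac{\operatorname{kl}(\lambda\omega_i\,\|\,\omega_i)}{\omega_i}\le\lambda m_i+2(\lambda-1)^2\qquad(0\le\lambda\le2). \tag{11}
$$

Here $\operatorname{kl}$ is the Bernoulli relative entropy. The first step is the Gibbs variational inequality, and the second uses $\operatorname{kl}(s\|\omega)\le(s-\omega)^2/(\omega(1-\omega))$.

**Lemma 10.** *There is a random variable $\bar\nu$ with $\mathbb E\bar\nu=0$ and $\mathbb E\bar\nu^2\le4B^2n^3$ such that, on $\Omega$,*

$$
\sum_i\psi_i\le\bar\nu+CL^2(\mathsf E+TD).
$$

*Proof.* **The dual weights.** Set

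$$
\alpha_t=\begin{cases}\frac12(1-h)^{T-t},&0\le t\le T,\\ \frac12(1+h)^{T-t},&T\le t\le2T.\end{cases}
$$

Then $|\alpha_t-\alpha_{t-1}|=h\alpha_t$ and $\alpha_0,\alpha_{2T}\le e^{-L/2}$. The partial sum $\Lambda_t=\alpha_0+h\sum_{s=1}^t\alpha_s$ equals $\alpha_t$ for $t\le T$ and $1-\alpha_t$ for $t\ge T$. In particular, $\alpha_t\le\Lambda_t\le1$. Define

$$
\lambda_i=\alpha_0+h\sum_{t:\,i\in S_t}\alpha_tw_{t,i}(b_{t,i}-z_{t,i}),\qquad \bar\nu=h\sum_{t=1}^{2T}\alpha_t\nu_t .
$$

The moment claims follow by applying Proposition 2 conditionally on the past of each call. Item 4 of that proposition and $|m_i|\le2Bn$ give

$$
\sum_i\lambda_im_i\le\bar\nu+2. \tag{12}
$$

Fix $i$. It belongs to $S_t^+$ exactly for $t=1,\dots,\ell$, for some $\ell\in\{0,\dots,2T\}$. Let $M^t$ be the value of $M^{(i)}$ after call $t$, and let $\hat M_i=\max_{t\le\ell}\|M^t\|_\infty\le2\rho$. For $t\le\ell$, put

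$$
\lambda^t=\alpha_0+h\sum_{s=1}^t\alpha_s(b_{s,i}-z_{s,i}).
$$

Then $\lambda_i=\lambda^\ell$ unless $i$ is flagged in call $\ell+1$. In that case

$$
|\lambda_i-\lambda^\ell|\le5Kh\,\alpha_{\ell+1}\le2\rho\alpha_\ell. \tag{13}
$$

**Unexpected examples.** Here $b_{t,i}=1-M_1^{t-1}$ for $t\le T$, and $b_{t,i}=1+M_1^{t-1}+M_2^{t-1}$ for $t>T$. The moving coordinate increases by $hz_{t,i}$. Also $\alpha_{t-1}=(1-h)\alpha_t$ for $t\le T$, and $\alpha_{t-1}=(1+h)\alpha_t$ for $t>T$. Induction on $t$ gives

$$
\lambda^t=\begin{cases}\alpha_t(1-M_1^t),&t\le T,\\ 1-\alpha_t(1+M_1^t+M_2^t),&t\ge T.\end{cases}
$$

The two formulas agree at $t=T$. With (13), they show that $\lambda_i\in[0,1]$, and that $1-\lambda_i\le2\alpha_{2T}$ if $\ell=2T$.

**Expected examples.** Here $|b_{t,i}-1|\le22\hat M_i$ for $t\le\ell$. The numbers $hz_{t,i}$ are the increments of $M_1^t+M_2^t$, which starts at zero and has absolute value at most $2\hat M_i$. Summation by parts gives

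$$
\Big|h\sum_{t=1}^\ell\alpha_tz_{t,i}\Big|\le2\hat M_i\Big(\alpha_\ell+h\sum_{t=1}^\ell\alpha_t\Big)\le4\hat M_i\Lambda_\ell .
$$

Hence $|\lambda^\ell-\Lambda_\ell|\le26\hat M_i\Lambda_\ell$. With (13), this shows that $\lambda_i\in[0,2]$, and that $|\lambda_i-1|\le26\hat M_i+\alpha_{2T}$ if $\ell=2T$.

**Summing the errors.** Apply (10) to the unexpected examples and (11) to the expected ones, with $\lambda=\lambda_i$. Let $n_{\rm out}$ be the number of examples with $\ell<2T$. By (12),

$$
\sum_i\psi_i\le\bar\nu+C+C\sum_i\hat M_i^2+2n_{\rm out}\log n .
$$

Since $\hat M_i\le h\sum_{t\le\ell}|z_{t,i}|$, Cauchy–Schwarz and Proposition 2 give

$$
\sum_i\hat M_i^2\le2Th^2\sum_{t=1}^{2T}(3E_t+6D)\le CL(\mathsf E+TD).
$$

An example with $\ell<2T$ was deleted, flagged, or frozen with $\hat M_i>\rho$. Therefore

$$
n_{\rm out}\le\mathsf E/8+16TD+\rho^{-2}\sum_i\hat M_i^2\le CL(\mathsf E+TD).
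$$

The lemma follows because $\log n\le L$. ∎

**Lemma 11.** *There is an absolute constant $C_1\ge1$ such that, conditionally on $p$, the next predictor $p^+$ satisfies*

$$
\mathbb E\,\mathcal E(p^+)\le\Big(1-\frac1{C_1L^2}\Big)\mathcal E(p)+\frac{CTD}N .
$$

*Proof.* Lemmas 9 and 10 give a constant $C_1\ge1$ such that, on $\Omega$,

$$
\sum_i\psi_i-\bar\nu-C_1L^2\mathsf G\le CL^2TD .
$$

On $\Omega^c$, the left side is at most $CL^2n+|\bar\nu|$. By Cauchy–Schwarz and $\mathbb P(\Omega^c)\le(Bn)^{-4}$, this event contributes at most $CL^2$ to the expectation. Taking expectations and using Lemma 9 again,

$$
N\mathcal E(p)\le C_1L^2N\,\mathbb E\big[\mathcal E(p)-\mathcal E(p_G)\big]+CL^2TD .
$$

Rearrange, and note that smoothing adds at most $-\log(1-2/n)\le4/n$ to the risk. ∎

### C.3 Proof of Theorem 3

We first analyze the procedure without subsampling. If $n<2n_{\rm b}D$, we output $p\equiv1/2$. Its excess risk is at most $\log2$, which is within the claimed bound.

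**Risk.** The initial excess risk lies in $[0,\log2]$. Iterating Lemma 11 gives

$$
\mathbb E\,\mathcal E(\hat p)\le e^{-L}+\frac{CL^2TD}N=O\Big(\frac{dL^{12}}n\Big),
$$

because $T=O(L)$, $D=O(dL^6)$ and $N=\Omega(n/L^3)$.

**Privacy.** A changed example lies in at most one batch. Condition on the earlier outputs and on the uniform random variables used for filtering. The calls on this batch then satisfy the hypotheses of Theorem 1. Later batches use this batch only through its published vectors. The whole procedure is therefore $(1,\delta/2)$-private.

**Complexity.** By (4), $O(L^2)$ iterations of $\mathsf T_u$ starting from $I$ approximate $H(u)$ within a factor $1\pm e^{-3L}$. Each iteration costs $O(nd^2)$. Since $I\preceq H\preceq(1+4n\beta^2)I$ and $1/\eta\le n$, the resulting weights, means, scores and normalized leverages have errors at most $\beta^Ce^{-3L}$.

The largest score is always at least $K$. So each selection, like each Gaussian draw, changes by at most $\beta^CLe^{-3L}$ in total variation. Only the selected indices, the flags and the rounded vectors affect later steps. The exact and approximate executions can thus be coupled to agree except with probability $e^{-L}$. This adds at most $(1+e)e^{-L}\le\delta/2$ to the second privacy parameter and at most $e^{-L}\log n$ to the risk.

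There are $\tilde O(n)$ selection steps in total, and each needs at most $n^2$ fixed points. The running time is $\tilde O(n^4d^2)$.

**Subsampling.** Finally, run the procedure on $\lfloor\varepsilon n/2\rfloor$ randomly chosen examples. Since $\log(1+(e-1)\varepsilon/2)\le\varepsilon$, the result is $(\varepsilon,\delta)$-private. The chosen examples are again independent copies of $(X,Y)$, so the risk bound follows. ∎

### C.4 Proof of Proposition 4

Let $\gamma=\min\{1,d/(8\varepsilon n)\}$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. For $s\in\{\pm1\}^d$, let $(X,Y)=(\mathbf e_j,s_j)$ with probability $\gamma/d$ for each $j$. With the remaining probability, let $X=0$ and let $Y$ be uniform. The comparator $\theta=s$ has norm at most $B$ and risk

$$
(1-\gamma)\log2+\gamma\log(1+e^{-1}).
$$

On neighboring samples, the output laws differ by at most $1-e^{-\varepsilon}+\delta\le2\varepsilon$ in total variation. Under the natural coupling, flipping $s_j$ changes $n\gamma/d$ examples in expectation. It therefore changes the law of $\hat p$ by at most $2\varepsilon n\gamma/d\le1/4$.

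The two losses $-\log\hat p(\mathbf e_j,\pm1)$ are nonnegative and sum to at least $2\log2$. Averaged over $s_j$, the expected loss at $\mathbf e_j$ is thus at least $\frac34\log2$. At $X=0$, every predictor has expected loss at least $\log2$. Averaging over uniform $s$, the expected excess risk is at least

$$
\gamma\Big(\tfrac34\log2-\log(1+e^{-1})\Big)\ge\frac\gamma5 ,
$$

so some $s$ attains this bound. ∎
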